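# The Mean Squared Error of Exponentiated Gradient Algorithms by Energy Balance

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper gives a short proof of the theorem of Hill and Williamson that a reparameterised LMS algorithm with learning rate $\eta$ has steady state mean squared error $\xi_{min}(1+\eta\,\mathrm{Tr}(JR))+o(\eta)$. Here $\xi_{min}$ is the minimum error, $J$ is the Jacobian of the reparameterisation at the target and $R$ is the input correlation matrix. The proof expands a scalar function along the exact update and sums over time. It needs no continuous time approximation, covariance recursion or limiting distribution.**

**The assumptions are those behind the original derivation, made explicit: independent, identically distributed trials with the usual moment conditions, positive definite $J$ and $R$, and weights that settle near the target. Neither matrix need be diagonal. The same identity removes the settling assumption for runs started near the target and stopped on leaving a fixed neighbourhood. It also removes it for a class of gradient reparameterisations with bounded Jacobian, which includes the EG± algorithm.**

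*Keywords*—**Exponentiated gradient, LMS, learning rate, mean squared error, energy conservation.**

## I. Introduction

Adaptive algorithms are fairly compared only when they are tuned to the same final accuracy. This requires a relationship between the learning rate and the steady state mean squared error (MSE). For the Gradient Descent (GD), or LMS, algorithm the relationship is classical [1]. Hill and Williamson [2] extended it to a family containing the exponentiated gradient algorithms of Kivinen and Warmuth [3], and Martin *et al.* [4] analysed related natural gradient algorithms. The present paper gives a simpler proof of the theorem in [2].

On trial $t$ an algorithm with weights $\mathbf w_t\in\mathbb R^k$ receives an input $\mathbf x_t$ and predicts the output $y_t$ by $\mathbf w_t\cdot\mathbf x_t$. Let $\mathbf u$ be the optimal weight vector. The weight error, noise and prediction error are

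$$\mathbf v_t=\mathbf w_t-\mathbf u,\qquad n_t=y_t-\mathbf u\cdot\mathbf x_t,\qquad e_t=n_t-\mathbf v_t\cdot\mathbf x_t .$$

Write $R=\mathrm E[\mathbf x_t\mathbf x_t^T]$ and $\xi_{min}=\mathrm E[n_t^2]$. The relationship in question is

$$\xi=\xi_{min}+\eta\,\xi_{min}\mathrm{Tr}(JR)+o(\eta)\qquad(\eta\to0),\tag{1}$$

where $\xi$ is the MSE and $J$ is the Jacobian defined in section III.

The derivation in [2] replaces the algorithm by an Euler approximation, freezes the Jacobian and forms a recursion for the weight covariance matrix. It then drops a term and solves the rest by taking $J$ and $R$ diagonal. The approximation errors are not estimated. A rigorous route is offered by stochastic approximation theory, where the rescaled error is shown to be asymptotically Gaussian with a covariance that solves a Lyapunov equation [5], [6]. The MSE then follows once second moments are known to converge. Recent developments include [7], [8].

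Both routes find a whole matrix in order to obtain one number. We obtain the number directly, by choosing an energy whose mean rate of decrease is, to leading order, a multiple of the excess MSE.

Balancing an energy is a well established idea. It underlies the energy conservation analysis of adaptive filters [9], [10] and the fluctuation-dissipation relations of Yaida [11], which are the closest antecedents of our argument. Telescoping a relative entropy or Bregman divergence is the method of [3] and [12]. The trace in (1) appears in the small step limit of Hendrikx's upper bounds for mirror descent [13]. Localisation by a cutoff is also standard, and is used near stable equilibria by Li and Wu [8]. What is offered here is the choice of energy and the resulting proof, which uses no result from these papers.

## II. Algorithm Reparameterisation

The algorithms considered have the form

$$\mathbf w_t=\psi(\mathbf z_t),\qquad \mathbf z_{t+1}=\mathbf z_t+2\eta\,e_t\mathbf x_t ,\tag{2}$$

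for a measurable function $\psi:\mathbb R^k\to\mathbb R^k$. The GD algorithm has $\psi(\mathbf z)=\mathbf z$. With the initialisations of [2], the unnormalised and normalised exponentiated gradient algorithms have

$$[\psi_{EGU\pm}(\mathbf z)]_i=2\sinh z_i,\qquad [\psi_{EG\pm}(\mathbf z)]_i=\frac{U\sinh z_i}{\sum_j\cosh z_j},$$

where $U>0$ and $U\ge\|\mathbf u\|_1$. We work throughout with $\mathbf z_t$, whose update is exactly additive, and regard $\mathbf v=\psi(\mathbf z)-\mathbf u$ as a function of $\mathbf z$.

## III. MSE / Learning Rate Relationships

For each $\eta$, a *run* consists of the trials $0\le t<\tau$. The length $\tau\ge1$ may be a fixed number or any bounded stopping time, so that whether trial $t$ takes place depends only on $\mathbf z_0$ and the earlier trials. Time averages and the MSE are defined by

$$N=\mathrm E[\tau],\qquad\langle a\rangle=\frac1N\,\mathrm E\sum_{t<\tau}a_t,\qquad \xi=\langle e^2\rangle .$$

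If $\mathbf z_t$ is stationary and $\tau$ is fixed, $\langle\cdot\rangle$ is the usual steady state expectation, and $N$ can be taken as large as we please. Stationarity will not be required.

The assumptions are as follows.

**(A1)** The pairs $(\mathbf x_t,n_t)$ are independent and identically distributed, and independent of $\mathbf z_0$. The matrix $R$ is positive definite, $\xi_{min}$ and $\mathrm E\|\mathbf x_t\|^4$ are finite, and

$$\mathrm E[n_t\mathbf x_t]=\mathbf 0,\qquad \mathrm E[n_t^2\mathbf x_t\mathbf x_t^T]=\xi_{min}R .$$

**(A2)** There is a point $\mathbf z^*$ with $\psi(\mathbf z^*)=\mathbf u$ such that $\mathbf z\to\mathbf z^*$ whenever $\psi(\mathbf z)\to\mathbf u$. At $\mathbf z^*$ the function $\psi$ is differentiable, with a symmetric positive definite Jacobian $J$.

**(A3)** The runs are long and the weights settle: as $\eta\to0$, $\eta^2N\to\infty$ and $\langle\|\mathbf v\|^2\rangle\to0$.

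These make explicit the premises of the derivation in [2]. Independence and the moment conditions lie behind its equations (23), (26) and (27). The last two conditions of (A1) hold for any zero mean noise independent of the input. That derivation also inverts $R$ and $J$, and exhibits $\eta\xi_{min}J$ as a covariance, so both matrices must be positive definite there. Finally, it takes the weights to remain close to $\mathbf u$ at steady state. Its further hypotheses, that $J$ is diagonal and the inputs are uncorrelated with zero mean, are not needed.

The average $\langle\cdot\rangle$ is an expectation over a randomly selected trial. Under it, by (A1), $(\mathbf x,n)$ has its usual law and is independent of $\mathbf z$. Hence

$$\xi=\xi_{min}+\langle\mathbf v^TR\mathbf v\rangle .\tag{3}$$

The reason for (1) is now easily seen. Consider the energy

$$Q(\mathbf z)=\tfrac12(\mathbf z-\mathbf z^*)^TJ(\mathbf z-\mathbf z^*).\tag{4}$$

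If its mean is finite and unchanged by the update (2), then expanding the square gives

$$\langle\mathbf v^TRJ(\mathbf z-\mathbf z^*)\rangle=\eta\,\langle e^2\,\mathbf x^TJ\mathbf x\rangle .$$

Near the target $J(\mathbf z-\mathbf z^*)\approx\mathbf v$ and $e\approx n$. The left side is therefore about the excess MSE, and the right side about $\eta\xi_{min}\mathrm{Tr}(JR)$. The proof in appendix I is this calculation, with $Q$ levelled off away from the target to justify the two approximations.

*Theorem 1:* Assume (A1) and (A2). There is a neighbourhood $B=\{Q<r\}$ of $\mathbf z^*$, depending only on $\psi$, $\mathbf u$ and $R$, such that all runs satisfying (A3) have

$$\xi=\xi_{min}+\eta\,\xi_{min}\mathrm{Tr}(JR)+\xi_{out}+o(\eta),\tag{5}$$

where $\xi_{out}=\langle\mathbf v^TR\mathbf v\,1_{\{\mathbf z\notin B\}}\rangle$. Thus (1) holds for such runs if and only if $\xi_{out}=o(\eta)$. In particular it holds if the weights remain within a sufficiently small fixed distance of $\mathbf u$.

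The last assertion, with $J$ and $R$ diagonal, is theorem 1 of [2].

Some proviso about excursions is unavoidable. Take the EGU± algorithm with $k=1$, independent Gaussian input and noise, and any $\eta>0$ and $z_0$. For large $m$, the event

$$z_1>m,\qquad 1\le x_1\le2,\qquad |n_1|\le1$$

has probability at least $\exp(-Cm^2)$ for some constant $C$. On this event $z_2\le-\eta\exp(m)$. Letting $m\to\infty$ shows that $\mathrm E[\sinh^2z_2]=\infty$. The MSE of every fixed run of three or more trials is therefore infinite, on account of very rare excursions.

## IV. Application to the Algorithms

The next two results verify (1) with no assumption about how the weights behave. They are proved in appendices II and III, and are not used in proving theorem 1. In both, $T=T(\eta)$ is any integer with $\eta^2T\to\infty$, and $\mathbf z_0$ is a fixed vector.

*Theorem 2:* Assume (A1) and (A2), and let $\mathbf z_0\in B$. Let $\tau$ be the smaller of $T$ and the first $t$ with $\mathbf z_t\notin B$. Then (A3) holds and $\xi_{out}=0$, so (1) holds.

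When $\psi$ is a gradient, its potential can take the place of $Q$. It is then possible for $J$ to be singular and for $\mathbf z^*$ to lie at infinity.

*Theorem 3:* Assume (A1). Let $\psi-\mathbf u=\nabla\Phi$, where $\Phi\ge0$ is twice continuously differentiable with bounded Hessian. Suppose that $\Phi(\mathbf z)\to0$ and $\nabla^2\Phi(\mathbf z)\to J$ whenever $\psi(\mathbf z)\to\mathbf u$. Then (1) holds for $\tau=T$ and any $\mathbf z_0$.

For the GD algorithm, theorem 3 applies with $\Phi=\frac12\|\mathbf z-\mathbf u\|^2$ and $J=I$.

For the EGU± algorithm, theorems 1 and 2 apply with $J=\mathrm{diag}\big(\sqrt{u_i^2+4}\big)$. Theorem 3 also applies, with the same $J$, if $\sinh$ is continued along its tangents outside an interval $[-M,M]$ with $M>\max_i|z_i^*|$. The potential is then the sum of the integrals of $\psi_i-u_i$ from $z_i^*$ to $z_i$.

For the EG± algorithm put $\gamma=U/\sum_j\cosh z_j$ and $w_i^\pm=\frac12\gamma\exp(\pm z_i)$. Then

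$$w_i^\pm=\tfrac12\Big(\sqrt{w_i^2+\gamma^2}\pm w_i\Big),\qquad\sum_i\sqrt{w_i^2+\gamma^2}=U .$$

The second equation determines $\gamma\ge0$ as a continuous function of $\mathbf w$ on the compact set $\|\mathbf w\|_1\le U$. Hence the $w_i^\pm$ are continuous there, and so is the Jacobian

$$\mathrm{diag}(w_i^++w_i^-)-\mathbf w\mathbf w^T/U .$$

Let $u_i^\pm$ be the values of $w_i^\pm$ at $\mathbf w=\mathbf u$. Take for $\Phi$ the relative entropy, as in [3], with $0\log0=0$:

$$\Phi=\sum_{i,\pm}u_i^\pm\log\frac{u_i^\pm}{w_i^\pm}=U\log\sum_j\cosh z_j-\mathbf u\cdot\mathbf z+\text{constant}.$$

This is nonnegative, has gradient $\psi-\mathbf u$, and tends to zero as $\mathbf w\to\mathbf u$. Theorem 3 therefore applies for every $U\ge\|\mathbf u\|_1$. When $R=\sigma_x^2I$ it gives

$$\xi_{EG\pm}=\xi_{min}\Big(1+\eta\sigma_x^2\Big(U-\frac{\|\mathbf u\|_2^2}{U}\Big)\Big)+o(\eta).$$

At $U=\|\mathbf u\|_1$ this is equation (19) of [2], which was reached there by discarding the off-diagonal part of the Jacobian.

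## V. Conclusion

The relationship of Hill and Williamson follows from a scalar energy balance in the additive parameter, with the Jacobian as the weighting matrix. Since no matrix equation is solved, correlated input components and symmetric non-diagonal Jacobians cause no extra work. Like the original derivation, the proof assumes independent trials, and so does not cover a tapped delay line input.

## Appendix

### I. The Proof of Theorem 1

*The balance.* Let $V(\mathbf z)$ be twice continuously differentiable and constant outside a bounded set. Taylor's theorem applied to (2) gives

$$V(\mathbf z_{t+1})-V(\mathbf z_t)=2\eta\,e_t\mathbf x_t^T\nabla V(\mathbf z_t)+2\eta^2e_t^2\,\mathbf x_t^TH_t\mathbf x_t ,$$

where $H_t$ is a weighted mean of $\nabla^2V$ over the segment from $\mathbf z_t$ to $\mathbf z_{t+1}$. By (A1), the mean of $e_t\mathbf x_t$ given the past is $-R\mathbf v_t$. Summing over the run and taking expectations,

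$$\frac{\mathrm E[V(\mathbf z_\tau)-V(\mathbf z_0)]}{2\eta^2N}+\frac1\eta\langle\mathbf v^TR\nabla V\rangle=\langle e^2\,\mathbf x^TH\mathbf x\rangle .\tag{6}$$

Let $\eta\to0$. Under $\langle\cdot\rangle$, the difference $e\mathbf x-n\mathbf x=-\mathbf x\mathbf x^T\mathbf v$ has mean square at most $\mathrm E\|\mathbf x\|^4\langle\|\mathbf v\|^2\rangle$, which tends to zero. By (A2), both ends of the segment then tend to $\mathbf z^*$ in probability. So the bounded matrix $H$ tends to $\nabla^2V(\mathbf z^*)$ in probability. Since $n\mathbf x$ has a fixed, square integrable law,

$$\langle e^2\,\mathbf x^TH\mathbf x\rangle\to\mathrm E[n^2\,\mathbf x^T\nabla^2V(\mathbf z^*)\mathbf x]=\xi_{min}\mathrm{Tr}\big(\nabla^2V(\mathbf z^*)R\big).\tag{7}$$

*The energy.* Write

$$p=\mathbf v^TRJ(\mathbf z-\mathbf z^*),\qquad q=\mathbf v^TR\mathbf v,\qquad c=\xi_{min}\mathrm{Tr}(JR).$$

For a smooth function $g$ on $[0,\infty)$ that vanishes for large arguments, take $V=\int_0^Qg(s)\,ds$. Then $\mathbf v^TR\nabla V=g(Q)p$ and $\nabla^2V(\mathbf z^*)=g(0)J$. The first term of (6) tends to zero, because $V$ is bounded and $\eta^2N\to\infty$. Hence

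$$\eta^{-1}\langle g(Q)\,p\rangle\to g(0)\,c .\tag{8}$$

*Replacing $p$ by $q$.* By (A2), $J(\mathbf z-\mathbf z^*)=\mathbf v+o(\|\mathbf v\|)$, so $q/p\to1$ as $\mathbf z\to\mathbf z^*$. Fix $r>0$ such that $|q-p|\le p$ when $Q\le2r$, and let $B=\{Q<r\}$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[0,r]$ and zero on $[2r,\infty)$.

Given $\epsilon>0$, choose $\rho\in(0,r)$ such that $|q-p|\le\epsilon p$ when $Q\le\rho$. Then for every $\mathbf z$,

$$|q\,1_B-\chi(Q)p|\le(\epsilon+Q/\rho)\,\chi(Q)\,p .$$

For $Q\le\rho$ this holds by the choice of $\rho$, and for $Q>\rho$ the left side is at most $\chi(Q)p$. Applying (8) with $g(s)=\chi(s)$ and with $g(s)=(\epsilon+s/\rho)\chi(s)$ gives

$$\limsup_{\eta\to0}\big|\eta^{-1}\langle q\,1_B\rangle-c\big|\le\epsilon c .$$

As $\epsilon$ is arbitrary, $\langle q\,1_B\rangle=\eta c+o(\eta)$. With (3) this is (5). Finally, by (A2), $\mathbf z\in B$ whenever $\mathbf w$ is close enough to $\mathbf u$, so $\xi_{out}=0$ if the weights remain that close. ∎

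### II. The Proof of Theorem 2

Here and in appendix III, $C$ denotes constants independent of $\eta$. Every trial of the run has $\mathbf z_t\in B$, so $\xi_{out}=0$. On $B$ we have $q\le2p$, so $\mathbf v$ is bounded and $\|\mathbf v\|^2\le Cp$. Thus (6) is valid, and for each fixed $V$ its right side is bounded uniformly in $\eta$. Taking $g=\chi$ gives

$$\langle\|\mathbf v\|^2\rangle\le C\eta\Big(1+\frac1{\eta^2N}\Big).\tag{9}$$

Next take $g\ge0$, with integral one and support inside $(Q(\mathbf z_0),r)$. Then $V\ge0$, $V(\mathbf z_0)=0$ and $V=1$ outside $B$. Markov's inequality gives

$$\mathrm E[V(\mathbf z_\tau)]\ge\mathrm P(\tau<T)\ge1-N/T.$$

Since $g(Q)p\ge0$, equation (6) yields

$$\frac1{\eta^2N}\le\frac1{\eta^2T}+2\langle e^2\,\mathbf x^TH\mathbf x\rangle .\tag{10}$$

The right side is bounded, so $\langle\|\mathbf v\|^2\rangle\to0$ by (9). This is the only part of (A3) used for (7). As $\nabla^2V(\mathbf z^*)=0$, the right side of (10) now tends to zero, and $\eta^2N\to\infty$. ∎

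### III. The Proof of Theorem 3

Let $L>0$ bound the norm of $\nabla^2\Phi$. Then $\psi$ is Lipschitz, and each $\mathbf z_t$ is square integrable by induction. So (6) holds for any $V$ with a bounded continuous Hessian. Taking $V=\Phi\ge0$,

$$\eta^{-1}\langle q\rangle\le\frac{\Phi(\mathbf z_0)}{2\eta^2T}+\langle e^2\,\mathbf x^TH\mathbf x\rangle\le C(1+\langle q\rangle).\tag{11}$$

Hence $\langle q\rangle=O(\eta)$ and $\langle\|\mathbf v\|^2\rangle\to0$.

On the segment from $\mathbf z_t$ to $\mathbf z_{t+1}$ we have $\|\psi-\mathbf u\|\le\|\mathbf v_t\|+2L\eta\|e_t\mathbf x_t\|$, which tends to zero in probability under $\langle\cdot\rangle$. The argument for (7) therefore applies, with $\nabla^2V(\mathbf z^*)$ replaced by the limit of $\nabla^2V$ as $\psi\to\mathbf u$. The first inequality in (11) now gives $\limsup\eta^{-1}\langle q\rangle\le c$.

For the reverse bound take the bounded function $V=1-\exp(-\Phi)$. Its Hessian is $\exp(-\Phi)(\nabla^2\Phi-\mathbf v\mathbf v^T)$, which tends to $J$ as $\psi\to\mathbf u$. This Hessian is bounded, because

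$$0\le\Phi(\mathbf z-\mathbf v/L)\le\Phi(\mathbf z)-\|\mathbf v\|^2/(2L)$$

shows that $\|\mathbf v\|^2\le2L\Phi$. By (6) and (7),

$$\eta^{-1}\langle q\rangle\ge\eta^{-1}\langle\exp(-\Phi)\,q\rangle\to c .$$

With (3), the two bounds give (1). ∎

## References

[1] B. Widrow, J. M. McCool, M. G. Larimore and C. R. Johnson, Jr., "Stationary and nonstationary learning characteristics of the LMS adaptive filter," *Proceedings of the IEEE*, vol. 64, no. 8, pp. 1151–1162, 1976.

[2] S. I. Hill and R. C. Williamson, "Convergence of exponentiated gradient algorithms," *IEEE Transactions on Signal Processing*, vol. 49, no. 6, pp. 1208–1215, 2001.

[3] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Information and Computation*, vol. 132, no. 1, pp. 1–63, 1997.

[4] R. K. Martin, W. A. Sethares, R. C. Williamson and C. R. Johnson, Jr., "Exploiting sparsity in adaptive filters," *IEEE Transactions on Signal Processing*, vol. 50, no. 8, pp. 1883–1894, 2002.

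[5] H. J. Kushner and H. Huang, "Asymptotic properties of stochastic approximations with constant coefficients," *SIAM Journal on Control and Optimization*, vol. 19, no. 1, pp. 87–105, 1981.

[6] Z. Chen, S. Mou and S. T. Maguluri, "Stationary behavior of constant stepsize SGD type algorithms: An asymptotic characterization," arXiv:2111.06328, 2021.

[7] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922, 2026.

[8] X. Li and W. B. Wu, "Moment-accurate Gaussian mixtures for constant-step stochastic approximation," arXiv:2610.05595, 2026.

[9] N. R. Yousef and A. H. Sayed, "A unified approach to the steady-state and tracking analyses of adaptive filters," *IEEE Transactions on Signal Processing*, vol. 49, no. 2, pp. 314–324, 2001.

[10] A. H. Sayed, T. Y. Al-Naffouri and V. H. Nascimento, "Energy conservation in adaptive filtering," in *Nonlinear Signal and Image Processing: Theory, Methods, and Applications*, CRC Press, 2003, pp. 1–35.

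[11] S. Yaida, "Fluctuation-dissipation relations for stochastic gradient descent," *International Conference on Learning Representations*, 2019, arXiv:1810.00004.

[12] N. Azizan and B. Hassibi, "Stochastic gradient/mirror descent: Minimax optimality and implicit regularization," *International Conference on Learning Representations*, 2019, arXiv:1806.00952.

[13] H. Hendrikx, "Investigating variance definitions for mirror descent with relative smoothness," arXiv:2404.12213, 2024.
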